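\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\bm{\theta}}

\title{Second-Order Optimal Ranking Bandits\\ with Observable Browsing Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carousel can report which of its items a user has reached. For the resulting
ranking-bandit problem, Yasuda, Nakamura, and Nguyen obtained expected regret
at most $(1+\alpha+o(1))C\log T$, where $C$ is the optimal first-order
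coefficient and $\alpha>0$ is a parameter. We determine the next term. We show
that sorting the items by a suitable KL upper confidence bound gives expected
regret at most
\[
C\Bigl(\log T-\tfrac32\log\log T\Bigr)+O(1)
\]
on every instance, without knowledge of the horizon or the depth distribution.
The algorithm is uniformly logarithmic, meaning that its regret is
$O(\log T/\text{gap})$ uniformly over click probabilities. We prove that no
horizon-free learner with this property can beat our bound by an amount tending
to infinity, except on a set of instances of measure zero. To our knowledge,
the sharp coefficient $3/2$ is new even for ordinary Bernoulli bandits. The same
algorithm has worst-case regret $O(\sqrt{K\bar VT})$, where $K$ is the number of
items and $\bar V$ is the mean browsing depth.
\end{abstract}

\section{Introduction}

A recommender that learns from clicks must spend some of its display slots on
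items whose quality is still uncertain. Ranking bandits measure the cost of this
exploration by the regret, the number of clicks lost in expectation against the
best fixed list.

In many click models, the learner does not know whether an unclicked item was
seen. A carousel removes this ambiguity by recording how far the user scrolls.
Yasuda, Nakamura, and Nguyen~\cite{YNN} formalized this setting. They gave an
asymptotic lower bound $C\log T$, an asymptotic upper bound $(1+\alpha)C\log T$
for their algorithm OD-DMED-L, and a finite-time bound for OD-UCB that grows as
the last slot becomes harder to reach.

A first-order statement leaves much of the regret undetermined. At $T=10^7$, for
example, $\frac32\log\log T$ is still a quarter of $\log T$. We therefore ask
for the optimal regret up to an additive constant. The answer comes from a
trade-off. Exploring a poor item less saves regret on the given instance, but it
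increases the regret on instances where that item barely belongs in the list. We
solve this trade-off for learners that keep the usual
$O(\log T/\text{gap})$ guarantee.

We prove the following results.
\begin{itemize}
\item On almost every instance, such a learner has expected regret at least
$C(\log T-\frac32\log\log T)-O(1)$ for infinitely many $T$
(Theorem~\ref{thm:lower}).
\item An index algorithm, OD-KL-UCB, belongs to this class. Its gap-dependent
bound contains no inverse exposure probabilities, and its worst-case bound
contains no logarithms (Theorem~\ref{thm:finite}).
\item On every instance and for all $T$, OD-KL-UCB has expected regret at most
$C(\log T-\frac32\log\log T)+O(1)$ (Theorem~\ref{thm:upper}).
\item Some restriction on the learner is necessary for a second-order lower
bound. Under strong consistency alone, $3/2$ can be replaced in the upper bound
by any larger number (Remark~\ref{rem:class}).
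\end{itemize}

\subsection*{Related Work}

The first-order theory of bandits is due to Lai and Robbins~\cite{LR} and, for
multiple plays, to Anantharam et al.~\cite{AVW}. When all selected items are
observed, Thompson sampling and KL-UCB attain the optimal
coefficient~\cite{KHN,LKC}. Combes et al.~\cite{CMPL} obtained first-order
optimality in a weighted cascade model. Lagr\'ee et al.~\cite{LVC} remarked that
the position-based model with observed examination has the same lower bound as
the multiple-play problem and is statistically close to the weighted cascade
model. Agarwal et al.~\cite{ANP} studied a related ranking problem with limited
attention windows. These works do not identify the second-order term.

Second-order results are available for a single slot. Honda and
Takemura~\cite{HT} proved an upper bound with a negative $\log\log T$ term for
IMED. Garivier, M\'enard, and Stoltz~\cite{GMS} proved a lower bound
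$C\log T-O(\log\log T)$ for ``uniformly super-fast convergent'' strategies, on
which our class of learners is modeled. Together these results give the order of
the second term but not its coefficient. KL-UCB-switch~\cite{GHMS} combines
minimax optimality with regret $C(\log T-\log\log T)+O(1)$ when $T$ is known.
The bound for its horizon-free version has a positive remainder
$O((\log T)^{6/7})$. Honda~\cite{Honda} proved first-order optimality for the
exploration rates $\log(t/n^a)$, where $n$ is the sample size, and anticipated a
negative second-order term for them.

The form of our index is not new. Lai~\cite{Lai} introduced KL confidence bounds
whose level depends on $T/n$, allowing iterated-logarithm corrections. Dividing
the horizon by the number of items comes from MOSS~\cite{AB} and
kl-UCB$^{++}$~\cite{MG}. Our analysis needs a boundary-crossing inequality that
has the right polynomial factor and is uniform over Bernoulli means. Related
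estimates for Gaussian rewards appear in~\cite{RZ}. Our lower bound also uses
the fact that not knowing a real parameter costs $\frac12\log n$ nats over $n$
samples. This is familiar from Pollak's work on sequential tests~\cite{Pollak}
and from Rissanen's almost-everywhere coding bound~\cite{Rissanen}.
Table~\ref{tab:compare} compares the closest upper bounds.

\begin{table}[t]
\caption{Upper bounds on the expected regret.}
\label{tab:compare}
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Slots & Uses $T$ & Fixed instance & Worst case\\
\midrule
OD-DMED-L~\cite{YNN} & any & no & $(1+\alpha)C\log T+o(\log T)$ & not given\\
KL-UCB-switch~\cite{GHMS} & one & yes & $C(\log T-\log\log T)+O(1)$ & $O(\sqrt{KT})$\\
KL-UCB-switch~\cite{GHMS} & one & no & $C\log T+O((\log T)^{6/7})$ & $O(\sqrt{KT})$\\
OD-KL-UCB & any & no & $C(\log T-\frac32\log\log T)+O(1)$ & $O(\sqrt{K\bar VT})$\\
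\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}

We use the model of~\cite{YNN}. There are $K$ items and $L<K$ slots, and
$[n]=\{1,\dots,n\}$. In round $t$ the learner chooses a list
$\bm a(t)=(a_1(t),\dots,a_L(t))$ of distinct items. A depth $V(t)\in[L]$ is then
drawn from a fixed distribution, independently of the list and the past. Put
\[
P_j=\PP\{V(t)\ge j\},\qquad \bar V=\E[V(t)]=\sum_{j=1}^LP_j,
\]
and assume $P_L>0$. The items in the first $V(t)$ slots are \emph{exposed}. The
$n$th exposure of item $i$ produces a click
$X_{i,n}\sim\mathrm{Bernoulli}(\theta_i)$. These variables are independent of
each other and of the depths. The learner sees $V(t)$ and the clicks of the
exposed items. It may randomize, and it is not told the horizon $T$.

The coordinates of $\bt\in[0,1]^K$ are distinct. In the analysis we label the
items so that $\theta_1>\dots>\theta_K$. The regret of a learner $A$ is
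\[
\Reg_A(T)=\sum_{t=1}^T\sum_{j=1}^LP_j(\theta_j-\theta_{a_j(t)}).
\]
Let $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ and
$\log_+x=\max\{\log x,0\}$. Define
\[
\Delta_i=\min\{\theta_v-\theta_i:\ v<i,\ \PP\{V(t)=v\}>0\},\qquad
\Delta_{\min}=\min_i\Delta_i,
\]
with $\min\emptyset=\infty$. For $i>L$ we have $\Delta_i=\theta_L-\theta_i$, and
we put $D_i=d(\theta_i,\theta_L)$. Finally, let
\[
C(\bt)=\sum_{i=L+1}^K\frac{\Delta_i}{D_i},\qquad
\Lambda(T)=\log T-\frac32\log\log T.
\]

We will measure the loss at the realized depth. Let
$r(t)=\sum_{j\le V(t)}(\theta_j-\theta_{a_j(t)})$. Since $V(t)$ is independent of
$\bm a(t)$, we have $\E[\Reg_A(T)]=\E\sum_{t\le T}r(t)$. The exposed set and
$[V(t)]$ have the same size. As in the analysis of matroid
bandits~\cite{KWAEE}, match the exposed items $i>V(t)$ bijectively with the
unexposed items $j\le V(t)$, and let $\mathcal M_t$ be the set of pairs $(i,j)$.
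Then, almost surely,
\begin{equation}\label{eq:pair}
r(t)=\sum_{(i,j)\in\mathcal M_t}(\theta_j-\theta_i),\qquad
\theta_j-\theta_i\ge\Delta_i\quad\text{for all }(i,j)\in\mathcal M_t.
\end{equation}

\section{Proposed Method}

Let $n_i(t)$ be the number of exposures of item $i$ in the first $t$ rounds, and
let $\hat\theta_{i,n}$ be the mean of $X_{i,1},\dots,X_{i,n}$.

Observable-Depth KL-UCB (OD-KL-UCB, Algorithm~\ref{alg}) has parameters
$\beta\ge0$ and $\kappa\in[1,K]$. The results in the abstract all hold for
$\beta=1/2$ and $\kappa=K$. For $x>0$, define $\phi(x)\ge0$ by
\begin{equation}\label{eq:phi}
e^{\phi(x)}(1+\phi(x))^\beta=\max\{x,1\}.
\end{equation}
Put $U_{i,0}(y)=1$ and, for $n\ge1$,
\[
U_{i,n}(y)=\max\bigl\{q\in[\hat\theta_{i,n},1]:\
n\,d(\hat\theta_{i,n},q)\le\phi(y/n)\bigr\}.
\]

\begin{algorithm}[ht]
\caption{Observable-Depth KL-UCB}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\beta\ge0$, $\kappa\in[1,K]$
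\STATE $n_i(0)\gets0$ for all $i\in[K]$
\FOR{$t=1,2,\dots$}
\STATE $y_t\gets\bigl(L+\sum_{s<t}V(s)\bigr)/\kappa$
\STATE $U_i(t)\gets U_{i,n_i(t-1)}(y_t)$ for all $i\in[K]$
\STATE Sort the items by decreasing $U_i(t)$, breaking ties arbitrarily, and present the first $L$
\STATE Observe $V(t)$ and the clicks, and update the counts and means of the exposed items
\ENDFOR
\end{algorithmic}
\end{algorithm}

We record some immediate properties. The clock $y_t$ is increasing, depends only
on the depths, and satisfies $t/K\le y_t\le Lt$. The function $\phi$ is
nondecreasing, and
\begin{equation}\label{eq:phiprop}
\phi(x)\le\log_+x,\qquad \phi(ax)\le\phi(x)+\log a\quad(a\ge1).
\end{equation}
Moreover, $\phi(x)=\log x-\beta\log\log x+O(1)$ as $x\to\infty$. If
$U_{i,n}(y)<1$, then $n\ge1$ and the constraint defining $U_{i,n}(y)$ holds with
equality. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
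U_{i,n}(y)\le\hat\theta_{i,n}+\sqrt{\log_+(y/n)/(2n)}\qquad(n\ge1).
\end{equation}

\section{Regret Analysis}

\subsection{Second-Order Regret Lower Bound}

Fix $K$, $L$, and the depth distribution, all of which the learner may know. Let
$\Theta$ be the set of vectors in $(0,1)^K$ with distinct coordinates, in any
order, and let $\gamma(\bt)=\min_{i\ne j}|\theta_i-\theta_j|$.

\begin{definition}\label{def:ul}
A learner $A$ is uniformly logarithmic if there is $B<\infty$ such that
\[
\E_{\bt}[\Reg_A(T)]\le\frac{B\log T}{\gamma(\bt)}
\qquad\text{for all }\bt\in\Theta\text{ and }T\ge2.
\]
\end{definition}

The constant $B$ may depend on $K$, $L$, and the depth distribution. The usual
finite-time guarantees of UCB type, including the one stated
in~\cite[Theorem~2]{YNN}, imply this property.

\begin{theorem}\label{thm:lower}
Let $A$ be uniformly logarithmic. For Lebesgue-almost every $\bt\in\Theta$,
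\[
\limsup_{T\to\infty}\Bigl\{\E_{\bt}[\Reg_A(T)]
-C(\bt)\Bigl(\log T-\frac32\log\log T\Bigr)\Bigr\}>-\infty.
\]
With $2$ in place of $3/2$, this holds for every $\bt\in\Theta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Finite-Time Upper Bounds for OD-KL-UCB}

\begin{theorem}\label{thm:finite}
There is a universal constant $c$ such that OD-KL-UCB with $\beta=1/2$ satisfies
the following for every instance and every $T\ge1$.
\begin{enumerate}
\item[(a)] For every $\kappa\in[1,K]$,
\[
\E[\Reg_{\textup{OD-KL-UCB}}(T)]\le
c\Bigl(\frac{\kappa}{\Delta_{\min}}+\sum_{i=1}^K\frac1{\Delta_i}\Bigr)\log(e+LT).
\]
\item[(b)] For $\kappa=K$, we also have
$\E[\Reg_{\textup{OD-KL-UCB}}(T)]\le c\sqrt{K\bar VT}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

Since $\Delta_i\ge\gamma(\bt)$, part (a) shows that OD-KL-UCB with $\beta=1/2$ is
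uniformly logarithmic for every $\kappa$.

\begin{remark}
Let $\Delta^{**}$ be the smallest positive one-round regret of a list. Swapping
two adjacent items of the optimal list shows that $\Delta_i\ge\Delta^{**}$ for
$i\le L$. For $\kappa=1$ and $T\ge\max\{L,2\}$, part (a) therefore gives regret
\[
O\Bigl(\Bigl(\sum_{i>L}\frac1{\Delta_i}+\frac{L}{\Delta^{**}}\Bigr)\log T\Bigr).
\]
In the OD-UCB bound~\cite[Theorem~2]{YNN}, the sum over $i>L$ carries the
additional factor
\[
\frac1{P_L}\min_{m\in[L]}\Bigl\{\frac{\bar V^2}{m}+\Bigl(\sum_{j\le m}P_j\Bigr)^2\Bigr\}
\ge LP_L+\frac1{P_L}\ge2\sqrt L.
\]
Part (a) removes this factor. We have not optimized the numerical constant $c$.
\end{remark}

\begin{remark}
The order in part (b) is minimax optimal for $L=1$~\cite{ACFS}. It is also
optimal when $V(t)\equiv L$ and $K$ is a sufficiently large multiple of
$L$~\cite{LKLS}. We do not claim that it is optimal for every depth distribution.
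\end{remark}

\subsection{Second-Order Upper Bound for OD-KL-UCB}

\begin{theorem}\label{thm:upper}
Let $\beta\ge0$ and $\kappa\in[1,K]$. For every instance there is a constant
$c_0$, independent of $T$, such that for all $T\ge3$,
\[
\E[\Reg_{\textup{OD-KL-UCB}}(T)]\le
\sum_{i=L+1}^K\frac{\Delta_i}{d(\theta_i,\theta_L)}
\bigl(\log T-(1+\beta)\log\log T\bigr)+c_0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For $\beta=1/2$ the bound is $C(\bt)\Lambda(T)+c_0$, which matches
Theorem~\ref{thm:lower}. Thus OD-KL-UCB with $\beta=1/2$ is optimal in its class
up to an additive constant, in the following sense. For every uniformly
logarithmic $A$ and almost every $\bt$,
\[
\liminf_{T\to\infty}\bigl\{\E_{\bt}[\Reg_{\textup{OD-KL-UCB}}(T)]
-\E_{\bt}[\Reg_A(T)]\bigr\}<\infty.
\]
The depth distribution affects neither of the two leading terms.

\begin{remark}\label{rem:class}
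For every $\beta$, Theorem~\ref{thm:upper} shows that OD-KL-UCB is strongly
consistent, that is, its expected regret is $o(T^a)$ for all $a>0$ on every
instance. Hence no lower bound $C(\bt)(\log T-b\log\log T)$ with a fixed $b$
holds for all strongly consistent learners. By Theorem~\ref{thm:lower}, every
choice $\beta>1/2$ loses the guarantee in Definition~\ref{def:ul}.
\end{remark}

\section{Conclusion}

For ranking bandits with observable browsing depth, we identified
$C(\bt)(\log T-\frac32\log\log T)$ as the optimal regret of uniformly logarithmic
learners up to an additive constant. One index algorithm attains it together
with worst-case regret $O(\sqrt{K\bar VT})$. The upper bound holds on every
instance and at every horizon. The matching lower bound holds on almost every
instance and along a sequence of horizons. Our study is theoretical, and the
additive constant may be large when the gaps or $P_L$ are small. It remains to
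determine that constant, the minimax regret for each depth distribution, and the
second-order term of Thompson sampling in this model.

\begin{thebibliography}{99}\small
\bibitem{ANP} A.~Agarwal, R.~Niazadeh, and P.~Patil. Misalignment, learning, and ranking: Harnessing users limited attention. arXiv:2402.14013, 2024.
\bibitem{AVW} V.~Anantharam, P.~Varaiya, and J.~Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. \emph{IEEE Trans. Automat. Control}, 32, 1987.
\bibitem{AB} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem{CMPL} R.~Combes, S.~Magureanu, A.~Prouti\`ere, and C.~Laroche. Learning to rank: Regret lower bounds and efficient algorithms. In \emph{SIGMETRICS}, 2015.
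\bibitem{GHMS} A.~Garivier, H.~Hadiji, P.~M\'enard, and G.~Stoltz. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{JMLR}, 23, 2022.
\bibitem{GMS} A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Math. Oper. Res.}, 44, 2019.
\bibitem{Honda} J.~Honda. A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839, 2019.
\bibitem{HT} J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{JMLR}, 16, 2015.
\bibitem{KHN} J.~Komiyama, J.~Honda, and H.~Nakagawa. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. In \emph{ICML}, 2015.
\bibitem{KWAEE} B.~Kveton, Z.~Wen, A.~Ashkan, H.~Eydgahi, and B.~Eriksson. Matroid bandits: Fast combinatorial optimization with learning. In \emph{UAI}, 2014.
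\bibitem{LVC} P.~Lagr\'ee, C.~Vernade, and O.~Capp\'e. Multiple-play bandits in the position-based model. In \emph{NIPS}, 2016.
\bibitem{Lai} T.~L.~Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.}, 15, 1987.
\bibitem{LR} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem{LKLS} T.~Lattimore, B.~Kveton, S.~Li, and C.~Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. In \emph{NeurIPS}, 2018.
\bibitem{LKC} A.~Luedtke, E.~Kaufmann, and A.~Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. arXiv:1606.09388, 2016.
\bibitem{MG} P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. In \emph{ALT}, 2017.
\bibitem{Pollak} M.~Pollak. Optimality and almost optimality of mixture stopping rules. \emph{Ann. Statist.}, 6:910--916, 1978.
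\bibitem{RZ} H.~Ren and C.-H.~Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, 2024.
\bibitem{Rissanen} J.~Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory}, 30, 1984.
\bibitem{YNN} T.~Yasuda, A.~Nakamura, and D.~H.~Nguyen. Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By relabeling, it suffices to treat the open set
$\{1>\theta_1>\dots>\theta_K>0\}$. This set is a countable union of compact boxes
$\mathcal B=I_1\times\dots\times I_K$, and we fix one of them. In this appendix,
$c$ denotes a positive constant that may change from line to line. It depends
only on $\mathcal B$, $B$, $K$, $L$, and $P_L$. The integer $M$ is sufficiently
large in terms of the same quantities. Put $t_k=2^k$, where $k$ always ranges
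over $M+1,\dots,2M$.

By \eqref{eq:pair},
\begin{equation}\label{eq:decomp}
\E_{\bt}[\Reg_A(T)]\ge\sum_{i>L}\Delta_i\E_{\bt}[n_i(T)].
\end{equation}
Definition~\ref{def:ul} then gives
\begin{equation}\label{eq:ncM}
\E_{\bt}[n_i(t_k)]\le cM\qquad(\bt\in\mathcal B,\ i>L).
\end{equation}

For the next three lemmas, fix $i>L$ and the coordinates $\theta_j\in I_j$ with
$j\ne i$. Write $\PP_u$ and $\E_u$ for the instance with $\theta_i=u\in I_i$.
Write $\QQ$ for the instance with $\theta_i=\theta_L+1/M$, which does not depend
on $u$. In that instance item $i$ is the $L$th best, and the minimum gap is
$1/M$. Let $H_k$ be the sequence of lists, depths, and observed clicks through
round $t_k$. It takes finitely many values, and we denote its laws by $\PP_u^k$
and $\QQ^k$. Define
\[
F_k=\{n_i(t_k)\le P_Lt_k/8\}.
\]

The first lemma uses the fact that all $M$ time scales share one regret budget
under $\QQ$.

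\begin{lemma}\label{lem:budget}
There are numbers $p_k\ge\max\{\QQ(F_k),1/t_k\}$ such that
\[
p_k\le cM^32^{-M}\qquad\text{and}\qquad
\frac1M\sum_k\log(t_kp_k)\le2\log M+c.
\]
\end{lemma}
\begin{proof}
Let $E_k$ be the event that at least $P_Lt_k/4$ rounds in $(t_k/2,t_k]$ have
depth $L$. Hoeffding's inequality gives
$\QQ(E_k^c)\le e^{-P_L^2t_k/4}\le1/t_k$. So
$p_k:=\QQ(F_k\cap E_k)+1/t_k$ satisfies the required lower bound.

On $F_k\cap E_k$, at least $P_Lt_k/8$ rounds in $(t_k/2,t_k]$ have depth $L$ and
do not expose $i$. Under $\QQ$, each of them has $r(t)\ge1/M$ by
\eqref{eq:pair}. The intervals are disjoint and $r(t)$ is always nonnegative, so
Definition~\ref{def:ul} yields
\[
\sum_k\frac{P_Lt_k}{8M}\,\QQ(F_k\cap E_k)\le BM\log(2^{2M}).
\]
Thus $\sum_kt_kp_k\le cM^3$. This gives the first bound, and Jensen's inequality
gives the second.
\end{proof}

\begin{lemma}\label{lem:kl}
For every $u\in I_i$ and every mixture $\bar\PP$ of the laws
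$(\PP_v^k)_{v\in I_i}$,
\[
\KL(\PP_u^k,\QQ^k)\le d(u,\theta_L)\E_u[n_i(t_k)]+c,\qquad
\KL(\bar\PP,\QQ^k)\ge\log(1/p_k)-c.
\]
\end{lemma}
\begin{proof}
The instances differ only in the clicks of item $i$, so the chain rule gives
\[
\KL(\PP_u^k,\QQ^k)=d(u,\theta_L+1/M)\,\E_u[n_i(t_k)].
\]
The first bound follows from $d(u,\theta_L+1/M)\le d(u,\theta_L)+c/M$ and
\eqref{eq:ncM}.

For the second bound, data processing gives
\[
\KL(\bar\PP,\QQ^k)\ge d(\bar\PP(F_k),\QQ(F_k))\ge\bar\PP(F_k)\log(1/p_k)-\log2.
\]
By \eqref{eq:ncM} and Markov's inequality, $\bar\PP(F_k^c)\le cM2^{-M}$. Since
$\log(1/p_k)\le2M$, the claim follows.
\end{proof}

The next lemma adds the cost of not knowing $u$. We write $|S|$ for Lebesgue
measure.

\begin{lemma}\label{lem:mix}
For every Borel set $S\subseteq I_i$ with $|S|>0$,
\[
\frac1{|S|}\int_Sd(u,\theta_L)\E_u[n_i(t_k)]\,du
\ge\log\frac1{p_k}+\frac12\log M+\log|S|-c.
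\]
\end{lemma}
\begin{proof}
Draw $u$ uniformly from $S$ and then $H_k$ from $\PP_u^k$. Let $\bar\PP$ be the
marginal law of $H_k$. Splitting the log-likelihood ratio at $\bar\PP$ gives
\[
\frac1{|S|}\int_S\KL(\PP_u^k,\QQ^k)\,du=I(u;H_k)+\KL(\bar\PP,\QQ^k),
\]
where $I$ is mutual information. By Lemma~\ref{lem:kl}, it suffices to prove
$I(u;H_k)\ge\log|S|+\frac12\log M-c$.

By compactness of $\mathcal B$, there is a constant $z\ge1$ such that
$\PP_u^k(H_k)/\QQ^k(H_k)\le e^{zn_i(t_k)}$. Let $m=\lceil M\log2/(2z)\rceil$. The
event $\{n_i(t_k)<m\}$ is contained in $F_k$, so
\[
\PP_u\{n_i(t_k)<m\}\le2^{M/2}p_k\le cM^32^{-M/2}.
\]
Put $\hat u=\hat\theta_{i,m}$ if $n_i(t_k)\ge m$, and $\hat u=0$ otherwise. This
is a function of $H_k$, and
\[
\E_u|\hat u-u|\le\E_u|\hat\theta_{i,m}-u|+\PP_u\{n_i(t_k)<m\}\le c/\sqrt M.
\]
Let $h$ denote differential entropy. Comparison with a Laplace density gives
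$h(Z)\le\log(2e\E|Z|)$ for any real random variable $Z$ with a density. Hence
\[
I(u;H_k)=h(u)-h(u\mid H_k)\ge\log|S|-h(u-\hat u)
\ge\log|S|+\tfrac12\log M-c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $i>L$, define the continuous function
\[
Y_{i,M}(\bt)=\frac1M\sum_k\bigl(\Lambda(t_k)-D_i\E_{\bt}[n_i(t_k)]\bigr),
\qquad\bt\in\mathcal B.
\]
Fix all coordinates except $\theta_i$. Since $|\log\log t_k-\log M|\le1$,
Lemmas~\ref{lem:mix} and~\ref{lem:budget} give
\[
\frac1{|S|}\int_SY_{i,M}\,d\theta_i
\le\frac1M\sum_k\log(t_kp_k)-\frac32\log M-\frac12\log M-\log|S|+c
\le c-\log|S|.
\]
Apply this to $S=\{\theta_i\in I_i:Y_{i,M}>x\}$ whenever that set has positive
measure. We obtain $|S|\le e^{c-x}$. By Fubini's theorem,
\begin{equation}\label{eq:measure}
\bigl|\{\bt\in\mathcal B:\max_{i>L}Y_{i,M}(\bt)>x\}\bigr|\le Ke^{c-x}
\qquad\text{for all $x$ and all large $M$.}
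\end{equation}

Let $\mathcal Z$ be the set of $\bt\in\mathcal B$ for which
$\E_{\bt}[\Reg_A(T)]-C(\bt)\Lambda(T)\to-\infty$. For $\bt\in\mathcal Z$,
\eqref{eq:decomp} gives
\[
\sum_{i>L}\frac{\Delta_i}{D_i}Y_{i,M}(\bt)\ge
\frac1M\sum_k\bigl(C(\bt)\Lambda(t_k)-\E_{\bt}[\Reg_A(t_k)]\bigr)\to\infty
\qquad(M\to\infty).
\]
So each point of $\mathcal Z$ belongs to the set in \eqref{eq:measure} for all
large $M$. Fatou's lemma gives $|\mathcal Z|\le Ke^{c-x}$ for every $x$, and
therefore $|\mathcal Z|=0$.

For the last assertion, fix any $\bt\in\mathcal B$ and use Lemma~\ref{lem:kl}
with $\bar\PP=\PP^k_{\theta_i}$. With Lemma~\ref{lem:budget} this gives
\[
\frac1M\sum_kD_i\E_{\bt}[n_i(t_k)]\ge\frac1M\sum_k(\log t_k-2\log\log t_k)-c.
\]
Multiply by $\Delta_i/D_i$, sum over $i>L$, and apply \eqref{eq:decomp}. For each
large $M$, some $T=t_k$ then satisfies
$\E_{\bt}[\Reg_A(T)]\ge C(\bt)(\log T-2\log\log T)-c$.
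\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Here $\beta=1/2$. The lemmas concern one item, whose subscript we omit. Let
$\psi(p)=\arcsin\sqrt p$. We use the standard bound
\begin{equation}\label{eq:chi}
d(p,q)\le\frac{(p-q)^2}{q(1-q)}.
\end{equation}

\begin{lemma}\label{lem:sqrt}
If $0\le p\le q\le\theta<1$, then
$\sqrt{d(p,\theta)}-\sqrt{d(p,q)}\ge\psi(\theta)-\psi(q)\ge\theta-q$.
\end{lemma}
\begin{proof}
For $p<v<1$, \eqref{eq:chi} gives
\[
\frac{\partial}{\partial v}\sqrt{d(p,v)}=\frac{v-p}{2v(1-v)\sqrt{d(p,v)}}
\ge\frac1{2\sqrt{v(1-v)}}=\psi'(v)\ge1.
\]
Integrate from $q$ to $\theta$.
\end{proof}

The factor $\sqrt{1+w}$ in the next lemma is what permits $\beta=1/2$.

\begin{lemma}\label{lem:block}
For $\theta\in(0,1)$, $w\ge0$, and every integer $m\ge1$,
\[
\PP\bigl\{\exists n\in[m,2m]:\ \hat\theta_n\le\theta,\
n\,d(\hat\theta_n,\theta)\ge w\bigr\}\le15\sqrt{1+w}\,e^{-w}.
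\]
\end{lemma}
\begin{proof}
Let $R=\lceil10\sqrt m\rceil$, $\delta=\pi/(2R)$, and
$\mathcal N=\{\sin^2(k\delta):1\le k\le R-1\}$. For each $b\in[0,1]$ there is
$p\in\mathcal N$ such that $\xi=\psi(b)$ and $\zeta=\psi(p)$ differ by at most
$\delta$. By \eqref{eq:chi},
\[
\sqrt{d(b,p)}\le|\sin(\xi-\zeta)|
\Bigl(\frac{\sin\xi}{\sin\zeta}+\frac{\cos\xi}{\cos\zeta}\Bigr)\le3\delta.
\]
The last step holds because one ratio is at most $1$ and, as
$\delta\le\zeta\le\pi/2-\delta$, the other is at most $2$. Hence
$n\,d(b,p)\le18m\delta^2\le1/2$ for $n\le2m$.

For $p\in\mathcal N$, let $\ell_p(v)=d(v,\theta)-d(v,p)$. This function is affine
in $v$, and it is nonincreasing if $p\le\theta$. The process
$\exp(n\ell_p(\hat\theta_n))$ is a likelihood ratio, hence a nonnegative
martingale with mean one.

Suppose that the event in the lemma occurs at $n$. Put
$\omega=\psi(\theta)-\sqrt{w/m}-\delta$.
\begin{itemize}
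\item If $\psi(\hat\theta_n)\ge\omega$, take $b=\hat\theta_n$ and a corresponding
$p\in\mathcal N$.
\item Otherwise $\omega>0$. Take $b=\sin^2\omega>\hat\theta_n$ and a
corresponding $p$. Then $p\le\theta$, and Lemma~\ref{lem:sqrt} gives
$n\,d(b,\theta)\ge m(\psi(\theta)-\omega)^2\ge w$.
\end{itemize}
In both cases
\[
n\ell_p(\hat\theta_n)\ge n\ell_p(b)\ge w-\tfrac12,\qquad
\psi(p)\in[\omega-\delta,\psi(\theta)+\delta].
\]
At most $\sqrt{w/m}/\delta+4\le8\sqrt w+4$ points of $\mathcal N$ satisfy the
second condition. The maximal inequality for nonnegative martingales and a union
bound show that the probability is at most
$(8\sqrt w+4)e^{1/2-w}\le15\sqrt{1+w}\,e^{-w}$.
\end{proof}

\begin{lemma}\label{lem:under}
There is a universal constant $c_1\ge1$ such that, for all $\theta\in[0,1]$ and
$x,y>0$,
\[
\PP\{\exists n\ge0:\ U_n(y)\le\theta-x\}\le\frac{c_1}{yx^2}.
\]
\end{lemma}
\begin{proof}
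The probability is zero if $\theta\in\{0,1\}$, so let $\theta\in(0,1)$. For
$k\ge0$, put
\[
u_k=\phi(y/2^{k+1}),\quad \rho_k=2^{k/2}x,\quad
w_k=(\sqrt{u_k}+\rho_k)^2,\quad z_k=\rho_k\sqrt{1+u_k}.
\]
Suppose that $U_n(y)\le\theta-x$. Then $2^k\le n\le2^{k+1}$ for some $k$,
$\hat\theta_n\le\theta$, and $n\,d(\hat\theta_n,U_n(y))=\phi(y/n)\ge u_k$.
Lemma~\ref{lem:sqrt} gives $n\,d(\hat\theta_n,\theta)\ge w_k$. By
Lemma~\ref{lem:block}, the probability is at most
$15\sum_k\sqrt{1+w_k}\,e^{-w_k}$.

We have $\sqrt{1+w_k}\le\sqrt{1+u_k}+\rho_k\le\sqrt{1+u_k}\,e^{\rho_k}$. Equation
\eqref{eq:phi} gives $e^{-u_k}\le2^{k+1}\sqrt{1+u_k}/y$. Also,
$\rho_k\sqrt{u_k}\ge z_k-\rho_k$. Together these imply
\[
\sqrt{1+w_k}\,e^{-w_k}\le\frac{2z_k^2}{yx^2}\,e^{3\rho_k-\rho_k^2-2z_k}
\le\frac{2e^{9/4}}{yx^2}\min\{z_k^2,z_k^{-2}\}.
\]
By \eqref{eq:phiprop}, $u_k\le u_{k+1}+\log2$, so
$z_{k+1}^2/z_k^2\ge2/(1+\log2)>1$. Splitting the sum at $z_k=1$ and comparing
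with two geometric series gives
$\sum_k\min\{z_k^2,z_k^{-2}\}\le4/(1-\log2)$.
\end{proof}

For $x>0$, write $[v]_x=v\one\{v\ge x\}$. Every real random variable $Z$ satisfies
\begin{equation}\label{eq:tail}
\E[Z]_x=x\,\PP\{Z\ge x\}+\int_x^\infty\PP\{Z\ge v\}\,dv.
\end{equation}

\begin{lemma}\label{lem:over}
For all $x,y>0$, we have
$\sum_{n\ge0}\E[U_n(y)-\theta]_x\le20\log(e+yx^2)/x$.
\end{lemma}
\begin{proof}
Let $G(v)=\sum_{n\ge0}\PP\{U_n(y)\ge\theta+v\}$ and $\lambda(v)=\log(e+yv^2)$.
For $n\ge2\lambda(v)/v^2$, \eqref{eq:pinsker} gives $U_n(y)\le\hat\theta_n+v/2$.
For $0<v\le1$, Hoeffding's inequality therefore yields
\[
G(v)\le1+\frac{2\lambda(v)}{v^2}+\sum_{n\ge1}e^{-nv^2/2}\le\frac{5\lambda(v)}{v^2}.
\]
For $v>1$ we have $G(v)=0$. Since $\lambda(v)\le\lambda(x)+2\log(v/x)$ for
$v\ge x$, \eqref{eq:tail} bounds the sum by
$5\lambda(x)/x+5(\lambda(x)+2)/x\le20\lambda(x)/x$.
\end{proof}

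\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We separate underestimation from overestimation, as in the analysis of MOSS
in~\cite{GHMS}. Condition on the whole depth sequence. The $y_t$ are then fixed,
and the law of the $X_{i,n}$ is unchanged. Put $\Phi(x)=\log(e+y_Tx^2)/x$.

Choose a threshold $x_i>0$ for each item with $\Delta_i<\infty$, and let
$x=\min_ix_i$. Call a pair $(i,j)\in\mathcal M_t$ \emph{large} if
$\theta_j-\theta_i\ge2x_i$. Since $i$ is exposed and $j$ is not,
$U_i(t)\ge U_j(t)$. So at least one of $\theta_j-U_j(t)$ and $U_i(t)-\theta_i$ is
at least $(\theta_j-\theta_i)/2$. Every large pair thus satisfies
\begin{equation}\label{eq:split}
\theta_j-\theta_i\le2[\theta_j-U_j(t)]_x+2[U_i(t)-\theta_i]_{x_i}.
\end{equation}

Lemma~\ref{lem:under} gives
$\PP\{\theta_j-U_j(t)\ge v\}\le\min\{1,c_1/(y_tv^2)\}$. Using this in
\eqref{eq:tail}, or integrating it over all $v>0$, we get
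\[
\E[\theta_j-U_j(t)]_x\le f(y_t),\qquad f(y):=2c_1\min\{1/(yx),\,y^{-1/2}\}.
\]
The function $f$ is decreasing, and $\kappa y_t\ge V(1)+\dots+V(t)$. Therefore
\[
\sum_{t=1}^T\sum_{j\le V(t)}\E[\theta_j-U_j(t)]_x
\le\sum_{t=1}^TV(t)f(y_t)\le\kappa\int_0^{y_T}f(y)\,dy\le6c_1\kappa\,\Phi(x).
\]
For the second term of \eqref{eq:split}, distinct exposures of $i$ have distinct
values of $n=n_i(t-1)$, and $U_i(t)\le U_{i,n}(y_T)$. Lemma~\ref{lem:over}
applies. The conditional expected loss of all large pairs is thus at most
\begin{equation}\label{eq:large}
12c_1\kappa\,\Phi(x)+40\sum_{i:\Delta_i<\infty}\Phi(x_i).
\end{equation}

For (a), take $x_i=\Delta_i/2$. Every pair is large by \eqref{eq:pair}, and
$y_Tx_i^2\le LT$. So \eqref{eq:large} gives the claim.

For (b), the expected regret is always at most $\bar VT$, so we may assume
$\bar VT\ge K$. Take $x_i=x=\sqrt{K/(\bar VT)}$. The pairs that are not large
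contribute at most $2x\bar VT=2\sqrt{K\bar VT}$ in expectation. Since $\kappa=K$,
we have $x^2\E[y_T]\le(L+\bar VT)/(\bar VT)\le2$. By Jensen's inequality, the
expectation of \eqref{eq:large} is at most
$(12c_1+40)\log(e+2)\sqrt{K\bar VT}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Here $\beta\ge0$ is arbitrary. Constants may depend on the instance and on
$\beta$, but not on $T$. It suffices to treat large $T$.

If $\theta_L=1$, then $L=1$, $C(\bt)=0$, and $U_1(t)=1$ in every round. No other
item is exposed after its first non-click, so the expected regret is bounded.
From now on let $0<\theta_L<1$.

Fix $\eta>0$ such that $\theta_L+2\eta<1$ and $4\eta<\theta_j-\theta_{j+1}$ for
all $j\le L$. If $L\ge2$, we also require, for all $i>L$,
\[
D_i^+:=d(\theta_i+\eta,\theta_{L-1}-\eta)\ >\
D_i^-:=d(\max\{\theta_i-\eta,0\},\theta_L+2\eta).
\]
This holds for small $\eta$ because
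$d(\theta_i,\theta_{L-1})>d(\theta_i,\theta_L)$. Define
\begin{align*}
\tau_i&=\sup\bigl(\{0\}\cup\{n\ge1:|\hat\theta_{i,n}-\theta_i|>\eta\}\bigr),\\
W&=\#\{t\ge1:\ U_j(t)<\theta_j-\eta\text{ for some }j\le L\}.
\end{align*}
By Hoeffding's inequality, $\tau_i$ has an exponentially decaying tail. The first
lemma uses the waiting-time argument of~\cite{HT,Honda}.

\begin{lemma}\label{lem:W}
$\E[W]<\infty$.
\end{lemma}
\begin{proof}
Fix $j\le L$ and put $q=\theta_j-\eta$. We may assume $\theta_j<1$, since
otherwise $U_j(t)=1$ always. Suppose that $U_j(t)<q$ and $n_j(t-1)=n$. Then
$n\ge1$, $p:=\hat\theta_{j,n}<q$, and $n\,d(p,q)>\phi(y_t/n)$. By \eqref{eq:phi},
\[
t\le Ky_t\le Kn\,(1+n\,d(0,q))^\beta e^{n\,d(p,q)}.
\]
This bounds the number of such rounds for given $n$ and $p$. Chernoff's bound and
Lemma~\ref{lem:sqrt} give
$\PP\{\hat\theta_{j,n}=p\}\le e^{-n\,d(p,\theta_j)}\le e^{-n\,d(p,q)-n\eta^2}$.
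There are at most $n+1$ values of $p$. So item $j$ contributes at most
\[
K\sum_{n\ge1}n(n+1)(1+n\,d(0,q))^\beta e^{-n\eta^2}<\infty
\]
to $\E[W]$.
\end{proof}

\begin{lemma}\label{lem:good}
There are events $\mathcal G_t$ with $\sum_{t\ge1}\PP(\mathcal G_t^c)<\infty$ on
which $t^{-1/3}\le\eta$ and the following hold.
\begin{enumerate}
\item[(i)] $\theta_j-t^{-1/3}\le U_j(t)\le\theta_j+2\eta$ for every $j\le L$.
\item[(ii)] There is a round $s\in[t/2,t)$ in which $U_i(s)\le\theta_L+2\eta$ for
every $i>L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_0\ge\eta^{-3}$ be a large constant, and put $\mathcal G_t=\emptyset$ for
$t<t_0$. For $t\ge t_0$, let $\mathcal G_t$ be the event that
\begin{itemize}
\item $\tau_i\le\sqrt t$ for all $i$;
\item at least $P_Lt/3$ rounds in $[t/2,t)$ have depth $L$;
\item $\hat\theta_{j,n}\ge\theta_j-t^{-1/3}$ for all $j\le L$ and $n\ge P_Lt/5$;
\item $W\le P_Lt/12$.
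\end{itemize}
The failure probabilities of the first three conditions are summable in $t$ by
Hoeffding's inequality and union bounds. Those of the fourth are summable by
Lemma~\ref{lem:W}.

Assume $\mathcal G_t$. By \eqref{eq:pinsker}, if $t_0$ is large enough,
\begin{equation}\label{eq:many}
U_i(s)\le\theta_i+2\eta\qquad\text{whenever }s\le t\text{ and }n_i(s-1)>\sqrt t.
\end{equation}
At most $K(\sqrt t+1)$ rounds $s$ expose an item $i$ with $n_i(s-1)\le\sqrt t$.
Remove these rounds, and the rounds counted by $W$, from the rounds of depth $L$
in $[t/2,t)$. For large $t_0$, at least $P_Lt/5>\sqrt t$ rounds remain.

Let $s$ be a remaining round. Every $j\le L$ has $U_j(s)\ge\theta_L-\eta$. A
listed item $i>L$ would have $U_i(s)\le\theta_i+2\eta<\theta_L-\eta$, which is
impossible. So the listed set is $[L]$, and
$U_i(s)\le U_L(s)\le\theta_L+2\eta$ for all $i>L$. This proves (ii). It also
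shows that $n_j(t-1)\ge P_Lt/5$ for all $j\le L$. Now (i) follows from the third
condition and \eqref{eq:many}.
\end{proof}

An exposure above the last slot can cost more than $\Delta_i$. We show that such
exposures are rare.

\begin{lemma}\label{lem:high}
For $i>L$, let $J_i$ be the number of rounds $t\ge1$ in which $\mathcal G_t$ holds
and $i$ is exposed in one of the first $L-1$ slots. Then $\E[J_i]<\infty$.
\end{lemma}
\begin{proof}
We may assume $L\ge2$. Consider such a round, and suppose that
$n:=n_i(t-1)>\tau_i$. Some $j\le L-1$ is ranked below $i$, so
$U_i(t)\ge\theta_{L-1}-\eta$ by Lemma~\ref{lem:good}(i). Hence
$nD_i^+\le\phi(y_t/n)$.

Take $s$ from Lemma~\ref{lem:good}(ii), and let $m=n_i(s-1)\le n$. Since
$U_i(s)\le\theta_L+2\eta<1$, we have $m\ge1$ and
\[
\phi(y_s/m)\le m\,d(\hat\theta_{i,m},\theta_L+2\eta)
\le nD_i^-+\tau_i\,d(0,\theta_L+2\eta).
\]
The two terms on the right cover the cases $m>\tau_i$ and $m\le\tau_i$,
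respectively. Because $y_t/n\le2KL\,y_s/m$, \eqref{eq:phiprop} gives
\[
n(D_i^+-D_i^-)\le\tau_i\,d(0,\theta_L+2\eta)+\log(2KL).
\]
Thus every round counted by $J_i$ has $n_i(t-1)=O(1+\tau_i)$. Each of these
rounds increases $n_i$, so $J_i=O(1+\tau_i)$.
\end{proof}

\begin{lemma}\label{lem:count}
For $i>L$, let $N_i$ be the number of rounds $t\le T$ in which $\mathcal G_t$
holds and $i$ is exposed. Then
\[
\E[N_i]\le\frac{\log T-(1+\beta)\log\log T}{D_i}+O(1).
\]
\end{lemma}
\begin{proof}
Let $q=\theta_L-1/\log T$, which lies in $[\theta_L-\eta,\theta_L]$ for large
$T$. Put $S_0=0$ and
\[
S_n=n\bigl(d(\hat\theta_{i,n},q)-d(\hat\theta_{i,n},\theta_i)\bigr).
\]
This is the log-likelihood ratio of $\theta_i$ against $q$. Its increments are
i.i.d.\ with mean $\nu=d(\theta_i,q)=D_i-O(1/\log T)$. They are almost surely
bounded in absolute value by a constant $z>0$. Define
\[
n_0=\frac{\log T}{2z},\qquad b=\phi(LT/n_0)=\log T-(1+\beta)\log\log T+O(1).
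\]

We claim that, for large $T$, every round counted by $N_i$ has $n\le\tau_i$ or
$S_n\le b$, where $n=n_i(t-1)$. If $n\le n_0$, then
$S_n\le\frac12\log T\le b$. Suppose instead that $n>\max\{\tau_i,n_0\}$. Since $i$
is listed, some $j\le L$ is not, and Lemma~\ref{lem:good}(i) gives
$U_i(t)\ge\theta_L-t^{-1/3}\ge\theta_L-\eta$. Therefore
\[
n_0\,d(\theta_i+\eta,\theta_L-\eta)\le\phi(y_t/n)\le\log(Lt).
\]
For large $T$ this forces $t\ge(\log T)^3$. Hence
$U_i(t)\ge q>\hat\theta_{i,n}$, and
$S_n\le n\,d(\hat\theta_{i,n},q)\le\phi(y_t/n)\le b$. This proves the claim, so
\[
N_i\le1+\tau_i+\#\{n\ge0:S_n\le b\}.
\]

Let $\sigma=\min\{n:S_n>b\}$. Wald's identity gives $\E[\sigma]\le(b+z)/\nu$. The
event $S_{\sigma+k}\le b$ requires $S_{\sigma+k}-S_\sigma<0$. By the strong Markov
property and Hoeffding's inequality, this has probability at most
$e^{-k\nu^2/(2z^2)}$. Summing over $k\ge1$ gives $\E[N_i]\le b/\nu+O(1)$. Finally,
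$b/\nu=b/D_i+O(1)$, because $b=O(\log T)$ and $D_i-\nu=O(1/\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $\mathcal G_t$, Lemma~\ref{lem:good}(i) gives $U_1(t)>\dots>U_L(t)$. Suppose in
addition that no item $i>L$ is exposed in the first $L-1$ slots. Then each
exposed slot $j<L$ holds item $j$. So $r(t)=\Delta_i$ if an item $i>L$ is exposed
in slot $L$, and $r(t)=0$ otherwise. In every other round we use $r(t)\le L$. It
follows that
\[
\E[\Reg_{\textup{OD-KL-UCB}}(T)]\le
L\sum_{t\ge1}\PP(\mathcal G_t^c)+L\sum_{i>L}\E[J_i]+\sum_{i>L}\Delta_i\E[N_i].
\]
The first two terms are finite constants by Lemmas~\ref{lem:good}
and~\ref{lem:high}. Lemma~\ref{lem:count} bounds the third and gives the theorem.
\end{proof}

\end{document}
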